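# Sharp Dimension Thresholds for Logit Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Logit dynamics describes players who keep giving softmax responses to one another. It also governs stochastic fictitious play and Boltzmann Q-learning. Guarantees that cover all games have so far stopped where the fixed point ceases to be unique. We determine how complicated learning can become beyond that point.

For two-player games with payoffs in $[0,1]$ and inverse temperatures $\beta_1,\beta_2$, we prove that the global attractor $\mathcal A$ satisfies
$$\dim_H\mathcal A\le \frac{\beta_1\beta_2}{4},$$
whatever the number of actions, and that every integer threshold of this bound is sharp. Learning converges in every game when $\beta_1\beta_2<8$. It can cycle when $\beta_1\beta_2>8$, and it can have a Lorenz attractor when $\beta_1\beta_2>12$. Every smooth flow on a sphere of dimension at most $\beta_1\beta_2/(2\pi)-1$ occurs, up to a small perturbation. For a single population the sharp convergence threshold is $3$, both in the payoff range and in the tangent spectral norm.

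## 1 Introduction

### 1.1 Softmax learning and the predictability question

Two players hold mixed strategies $x^1,x^2$ and move toward their softmax responses:
$$\dot x^1=\sigma\big(\beta_1(W^{12}x^2+b^1)\big)-x^1,\qquad \dot x^2=\sigma\big(\beta_2(W^{21}x^1+b^2)\big)-x^2. \tag{1}$$
The rest points are the logit quantal response equilibria. A population playing against itself follows
$$\dot x=\sigma\big(\beta(Wx+b)\big)-x. \tag{2}$$

Wang (2026) proved that (2) has a globally attracting fixed point when $\beta\|W_{\rm tan}\|_2<2$, where $W_{\rm tan}$ is the compression of $W$ to the tangent space of the simplex. The constant is optimal, because a two-action model has a pitchfork there.

After that pitchfork, however, play still converges. The more serious failures of prediction are cycling and chaos. Galla and Farmer (2013) observed high-dimensional chaos in simulations of softmax learning, and likened the effective inverse temperature to a Reynolds number.

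### 1.2 From a broad question to a sequence of thresholds

**Question 1: Convergence.** Up to what inverse temperature does logit learning converge in every game, with multiple equilibria allowed?

**Question 2: Dimension.** Beyond that point, does the temperature alone limit the dimension of the long-run behavior, or can more actions produce more dimensions?

**Question 3: Variety.** Which dynamics actually occur at a given temperature?

### 1.3 The constant-two certificate and the three-action gap

Take $W=I_3$ and $b=0$ in (2). The uniqueness certificate ends at $\beta=2$. The linearization at the uniform state is $(\beta/3-1)I$, so two directions lose stability together at $\beta=3$. A small cyclic perturbation then produces an oscillation.

This suggests a second universal threshold at $3$. Contraction of distances cannot establish it, since fixed points are no longer unique. We will contract areas, and more generally $k$-dimensional volumes.

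### 1.4 The answer: an information budget

A matrix with entries in $[0,1]$ can have singular values as large as the number of actions. We therefore measure volume with the Fisher information metric. In that metric a player's response regenerates at most $\beta^2/4$ units of information, summed over all directions. The relaxation term $-x$ removes one unit in each direction. At most $\beta^2/4$ directions can be sustained.

### 1.5 Contributions and organization

**A sharp dimension law.** The attractor of (1) has dimension at most $\beta_1\beta_2/4$. For every integer below this number, some game reaches that dimension.

**The exact convergence threshold.** The constant is $\beta_1\beta_2=8$, or $\beta=2\sqrt2$ at equal temperatures. It applies to logit dynamics, Q-learning and stochastic fictitious play.

**Realization.** Just above the $k$-th threshold, every attractor that is robust for a quadratic system in $\mathbb R^k$ occurs. At the cost of a factor of about $\pi/2$, the restriction to quadratic systems disappears.

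**Constant three.** A single population converges for $\beta<3$. In the spectral norm, the constant two is the first of the sharp thresholds $2,3,4,\dots$

Section 2 fixes the models, Section 3 states the theorems, and Section 4 explains the method. Section 5 discusses earlier work. Complete proofs are in the appendices.

## 2 Settings

### 2.1 Games and learning rules

We consider three models $\dot x=F(x)-x$ on a product of simplices $\mathcal X$:

- the two-player system (1);
- the single-population system (2);
- the $m$-player system, with $F^a(x)=\sigma(\beta_a(u^a(x)+b^a))$ and $u^a_i(x)=\mathbb E_{s\sim x}U^a(i,s_{-a})$.

Action sets are finite and biases are arbitrary. Unless stated otherwise, **all payoffs lie in $[0,1]$**. For payoffs of range $R_a$, replace $\beta_a$ by $\beta_aR_a$. We write
$$\alpha_a=\beta_a/2,\qquad \gamma=\alpha_1\alpha_2=\beta_1\beta_2/4 .$$
Softmax ignores constant shifts, so we may equally use payoffs in $[-1,1]$ at inverse temperature $\alpha_a$.

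In (1) and (2) we have $F=\sigma\circ\mathcal L$ with $\mathcal L$ affine and $\sigma$ applied blockwise. *Boltzmann Q-learning* is the dynamics $\dot q=\mathcal L(\sigma(q))-q$, with strategies $\sigma(q)$. In *stochastic fictitious play*, the actions in round $n+1$ are drawn from $F(x_n)$, where $x_n$ lists the empirical frequencies so far.

We call the system **convergent** if it has finitely many fixed points and each of the following converges to one of them: every logit trajectory, the strategies along every Q-learning trajectory, and almost every path of stochastic fictitious play.

### 2.2 The global attractor and its dimension

Let $\varphi_t$ be the flow on the affine hull of $\mathcal X$. The *global attractor* is
$$\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal X).$$
It is compact, connected and invariant, and it contains every limit set. Each $x\in\mathcal A$ equals $\int_{-\infty}^0e^sF(\varphi_sx)\,ds$, so $\mathcal A$ lies in the relative interior of $\mathcal X$. An *attractor* is any asymptotically stable compact invariant set.

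We write $\dim$ for topological dimension and $\dim_H$ for Hausdorff dimension, so $\dim\le\dim_H$. Let $\omega_k(t)$ be the largest factor by which $D\varphi_t(x)$, for $x\in\mathcal A$, multiplies $k$-dimensional Euclidean volume.

### 2.3 Tangent frames and the information lemma

Fix a trajectory $x(t)$ in $\mathcal A$, and $k$ solutions of its variational equation that are orthonormal at time $0$. Let $v_i^a\in\mathbb R^k$ list their entries at action $i$ of player $a$. Let $\zeta_i^a\in\mathbb R^k$ list the corresponding derivatives of the scaled payoff $\beta_au^a_i$. With $p=F(x)$,
$$\dot v_i^a=p_i^az_i^a-v_i^a,\qquad z_i^a=\zeta_i^a-\sum_jp_j^a\zeta_j^a. \tag{3}$$
The Fisher matrices of the strategy and of the response are
$$G_a=\sum_i\frac{v_i^a(v_i^a)^\top}{x_i^a},\qquad P_a=\sum_ip_i^az_i^a(z_i^a)^\top .$$
Let $G_{-a}$ be the sum of $G_c$ over the opponents $c$ of $a$. In (2), the population is its own opponent.

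**Lemma 1 (Information budget).** *For every player $a$,*
$$\dot G_a\preceq P_a-G_a .$$
*Moreover, $\operatorname{tr}(M^{-1}P_a)\le\alpha_a^2$ for every positive definite $M\succeq G_{-a}$.*

## 3 Main results

### 3.1 Two players: the dimension law

**Theorem 2 (Dimension law).** *Fix $\beta_1,\beta_2>0$.*

1. *Every two-player game satisfies $\omega_k(t)\le Ce^{(\gamma-k)t/2}$ for all $k\ge1$ and $t\ge0$, with $C$ independent of $t$. Consequently $\dim_H\mathcal A\le\gamma$.*
2. *For every positive integer $k<\gamma$, some game has $\dim\mathcal A\ge k$.*

*In particular, for non-integer $\gamma$ the maximum of $\dim\mathcal A$ over all games is exactly $\lfloor\gamma\rfloor$.*

### 3.2 Two players: the convergence threshold

**Theorem 3 (Constant eight).** *If $\beta_1\beta_2<8$, every two-player game is convergent. If $\beta_1\beta_2>8$, some game has an attracting periodic orbit. In that game Q-learning also has a periodic orbit, and stochastic fictitious play fails to converge with positive probability.*

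### 3.3 Which dynamics occur

Let $N$ be a compact manifold and $Q$ a smooth vector field on it. If $N$ has a boundary, assume that $Q$ points strictly inward there. Call $Q$ **realizable** at $(\beta_1,\beta_2)$ if, for every $\ell\ge1$ and $\varepsilon>0$, there are:

- a vector field $Q'$ within $\varepsilon$ of $Q$ in $C^\ell(N)$, and
- a two-player game with zero biases and an attractor of (1) for that game,

such that the flow on this attractor is topologically conjugate, after a constant rescaling of time, to the flow of $Q'$ on its maximal invariant set in $N$. If $N$ has no boundary, that set is all of $N$.

**Theorem 4 (Realization).**

1. *If $\gamma>k$, every vector field of degree at most two that points strictly into a compact smooth domain $N\subset\mathbb R^k$ is realizable.*
2. *If $d\ge1$ and $\gamma\ge\frac\pi2(d+1)$, every smooth vector field on the sphere $S^d$ is realizable.*

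*In particular, for $\gamma>3$ some game has a Lorenz attractor, and some game has an attracting sphere of dimension at least $\gamma-4$ that contains no fixed point.*

### 3.4 One population: constant three

**Theorem 5 (Single-simplex thresholds).** *Consider (2) with any number of actions.*

1. *If $W$ has entries in $[0,1]$ and $\beta<3$, the system is convergent.*
2. *For an arbitrary real matrix $W$ and an integer $k\ge1$, the condition $\beta\|W_{\rm tan}\|_2<k+1$ implies $\dim_H\mathcal A<k$. The system is convergent if $\beta\|W_{\rm tan}\|_2<3$.*
3. *These constants are sharp. For $\beta>k+1$, the system with $W=I_{k+1}$ and $b=0$ has $\dim\mathcal A=k$. For $\beta>3$, some $3\times3$ matrix with entries in $[0,1]$ and $\|W_{\rm tan}\|_2\le1$ has an attracting periodic orbit.*

### 3.5 Many players

**Theorem 6.** *Every $m$-player game satisfies $\dim_H\mathcal A\le\frac14\sum_a\beta_a^2$. If $\sum_a\beta_a^2<4$, there is a unique fixed point and it attracts every trajectory.*

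**Table 1.** Sharp thresholds. The first row is known. The other two are proved here.

| Holds in every game | Two players, payoffs in $[0,1]$ | One population, payoffs in $[0,1]$ | One population, $\Vert W_{\rm tan}\Vert_2\le1$ |
|---|---|---|---|
| Unique fixed point | $\beta_1\beta_2<4$ | $\beta<2$ | $\beta<2$ |
| Convergence | $\beta_1\beta_2<8$ | $\beta<3$ | $\beta<3$ |
| $\dim_H\mathcal A<k$ | $\beta_1\beta_2<4k$ | not determined for $k\ge3$ | $\beta<k+1$ |

## 4 Why the dimension is $\beta^2/4$: technical overview

For one population, Lemma 1 suggests the computation
$$\frac d{dt}\log\det G\le\operatorname{tr}(G^{-1}P)-k\le\frac{\beta^2}4-k .$$
Volumes of dimension above $\beta^2/4$ therefore shrink.

With two players, each response is controlled by the other player's Fisher matrix. The obvious potential $\log\det(G_1+G_2)$ loses a factor of two. At equal temperatures we use instead
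$$\log\big|\det(G_1+\mathrm iG_2)\big| ,$$
which loses nothing.

When $\dim_H\mathcal A<2$, the attractor has topological dimension at most one and has no loops. This rules out recurrence, including the approximate recurrence that matters for stochastic algorithms.

For one population the Fisher argument gives convergence only up to $2\sqrt2$. To reach $3$, we measure area by a sum of lengths in optimally chosen coordinates, corrected by the fourth angular harmonic of the tangent frame.

### 4.1 Application: a guessing game that attains every threshold

Player 2 picks a string $\xi\in\{\pm1\}^k$. Player 1 picks a coordinate and guesses its sign, that is, picks $e\in\{\pm e_1,\dots,\pm e_k\}$. On the scale $[-1,1]$, both receive $\langle e,\xi\rangle$. Let $y$ and $w$ be the means of $e$ and $\xi$. The linearization at uniform play is
$$\dot y=\frac{\alpha_1}kw-y,\qquad \dot w=\alpha_2y-w. \tag{4}$$
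Its eigenvalues are $-1\pm\sqrt{\gamma/k}$, each with multiplicity $k$. Thus $k$ directions become unstable exactly at $\gamma=k$. For $k=1$ this is the two-action pitchfork.

## 5 Related work

### 5.1 Convergence of logit learning

Convergence at every temperature is known for special classes, including $2\times2$, zero-sum and potential games (Benaïm and Hirsch, 1999; Hofbauer and Sandholm, 2002). The results we know for arbitrary games use contraction or monotonicity, and so force uniqueness (Hussain et al., 2023; Cianfanelli and Como, 2023; Wang, 2026).

Hussain et al. require $\beta\delta(m-1)<1$ for Q-learning, where $\delta$ bounds the influence of one opponent. For the logit flow, Theorem 6 gives $\beta<2/\sqrt m$ with no assumption on influence. Hommes and Ochea (2012) studied the rock–paper–scissors Hopf bifurcation used in Theorem 5(3).

### 5.2 Volume contraction and its ingredients

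Bounding dimension through volume contraction is due to Douady and Oesterlé (1980). Smith (1986) and Li and Muldowney (1995) derived convergence from area contraction. Ofir et al. (2022) give such criteria for feedback systems in terms of Euclidean singular values. Theorem 5(2) follows that classical route, and its new ingredient is the exact softmax constant. Our treatment of chain recurrence uses an idea of Hirsch and Pugh (1988).

The trace bound in Lemma 1 is of Cramér–Rao type and resembles bounds for locally private channels (Barnes et al., 2020). The guessing game is the random-access game familiar from information causality (Pawłowski et al., 2009).

Theorem 5(1) is a time-dependent analogue of Grünbaum's bound $4/3$ for projection constants of planes (Chalmers and Lewicki, 2010; Deręgowska and Lewandowska, 2023). It borrows the position of Lewis (1978) and the quartic majorant of König and Tomczak-Jaegermann (1994). A bound on the eigenvalues at each instant does not control a time-varying linear system, so the Lyapunov function of Appendix E is needed as well.

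### 5.3 Complex dynamics

Galla and Farmer (2013) could not tell whether attractor dimension stays bounded as the number of actions grows. Theorem 2 shows that it does in continuous time, at fixed temperature and payoff range. In their scaling the effective inverse temperature grows with the number of actions, so their particular limit is not decided here.

Andrade et al. (2021) showed that replicator dynamics can approximate arbitrary systems. Realizing vector fields on invariant manifolds is an established method (Poláčik, 1995; Vakulenko, 2000). Theorem 4 does so with the temperature and payoff range fixed in advance, close to the limit imposed by Theorem 2.

## 6 Conclusion

The loss of uniqueness is the first of an explicit sequence of transitions. In two-player games, each increase of $\beta_1\beta_2$ by four permits exactly one more dimension of long-run behavior. The second transition, at eight, is where learning can first fail to converge.

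---

**Appendix roadmap.** Appendix A proves Lemma 1, and Appendix B proves the dimension bounds. Appendix C derives convergence. Appendix D constructs the extremal games. Appendix E treats one population. Appendix F records what remains open.

## A Fisher geometry of the softmax response

*Proof of Lemma 1.* Put $f_i^a=v_i^a/x_i^a$ and drop the superscript $a$. By (3) and $\dot x_i=p_i-x_i$,
$$\frac d{dt}\frac{v_iv_i^\top}{x_i}=p_i\big(z_if_i^\top+f_iz_i^\top-f_if_i^\top\big)-x_if_if_i^\top .$$
Summing over $i$ gives
$$\dot G_a=P_a-G_a-\sum_ip_i(z_i-f_i)(z_i-f_i)^\top\preceq P_a-G_a .$$

Draw the opponents' actions $s_c\sim x^c$ independently and set $f=\sum_cf^c_{s_c}$. Tangent vectors sum to zero in each block, so every summand has mean zero. Hence $\mathbb Eff^\top=G_{-a}$. Differentiating the expected payoff gives
$$\zeta_i^a=\beta_a\mathbb E[U^a(i,s)f]=\alpha_a\mathbb E[(2U^a(i,s)-1)f].$$
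Since $|2U^a-1|\le1$, every $y\in\mathbb R^k$ satisfies
$$\langle y,\zeta_i^a\rangle^2\le\alpha_a^2\,y^\top G_{-a}y\le\alpha_a^2\,y^\top My .$$
Taking $y=M^{-1}\zeta_i^a$ yields $(\zeta_i^a)^\top M^{-1}\zeta_i^a\le\alpha_a^2$. Finally $P_a\preceq\sum_ip_i^a\zeta_i^a(\zeta_i^a)^\top$, which proves the trace bound. ∎

## B Proofs of the dimension bounds

Set $\omega_0=1$. For $d=k+s$ with $0\le s\le1$, set $\omega_d=\omega_k^{1-s}\omega_{k+1}^s$. The theorem of Douady and Oesterlé (1980), applied to $\varphi_t$ on the compact invariant set $\mathcal A$, gives
$$\omega_d(t)<1\text{ for some }t>0\quad\Longrightarrow\quad\dim_H\mathcal A\le d. \tag{5}$$
Since $\omega_{k-1}$ grows at most exponentially, exponential decay of $\omega_k$ implies $\dim_H\mathcal A<k$.

To avoid singular matrices, put $M_a=G_a+e^{-t}I$. Then $M_a\succ0$ and $\dot M_a\preceq P_a-M_a$. The matrices $M_a(0)$ are uniformly bounded, because $\mathcal A$ is a compact subset of the interior. Since $x_i^a\le1$, the squared volume of the frame satisfies
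$$\det\Big(\sum_{a,i}v_i^a(v_i^a)^\top\Big)\le\det\Big(\sum_aM_a\Big). \tag{6}$$

*Proof of Theorem 2(1).* Let $N_a=M_a/\alpha_a$ and $R_a=P_a/\alpha_a$. By Lemma 1,
$$\dot N_a\preceq R_a-N_a,\qquad \operatorname{tr}(N_2^{-1}R_1)\le\gamma,\qquad \operatorname{tr}(N_1^{-1}R_2)\le\gamma .$$
Define $\Phi=\log|\det(N_1+\mathrm iN_2)|$. A constant real congruence preserves the three inequalities and changes $\Phi$ by a constant. At any given time we may therefore assume $N_1=\operatorname{Diag}(r_l)$ and $N_2=\operatorname{Diag}(s_l)$, with $r_l,s_l>0$. Then
$$
\begin{aligned}
\dot\Phi&=\operatorname{Re}\operatorname{tr}\big[(N_1+\mathrm iN_2)^{-1}(\dot N_1+\mathrm i\dot N_2)\big]
=\sum_l\frac{r_l(\dot N_1)_{ll}+s_l(\dot N_2)_{ll}}{r_l^2+s_l^2}\\
&\le\sum_l\frac{r_l(R_1)_{ll}+s_l(R_2)_{ll}}{r_l^2+s_l^2}-k
\le\sum_l\Big(\frac{(R_1)_{ll}}{2s_l}+\frac{(R_2)_{ll}}{2r_l}\Big)-k\le\gamma-k .
\end{aligned}
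$$
We used $r_l^2+s_l^2\ge2r_ls_l$ and $R_a\succeq0$.

The same diagonalization shows $\det(N_1+N_2)\le2^{k/2}e^\Phi$. With (6), this gives $\omega_k(t)\le Ce^{(\gamma-k)t/2}$. That bound also holds for $k=0$, and interpolation extends it to real $d$. Applying (5) for each $d>\gamma$ finishes the proof. ∎

*Proof of Theorem 6.* The matrix $M=\sum_aM_a$ dominates every $G_{-a}$. Hence
$$\frac d{dt}\log\det M\le\sum_a\operatorname{tr}(M^{-1}P_a)-k\le\sum_a\alpha_a^2-k .$$
The dimension bound follows from (6) and (5) as before. A connected set of Hausdorff dimension below one is a point, which gives the last claim. ∎

## C From dimension below two to convergence

A point $x\in\mathcal A$ is *chain recurrent* if, for all $\delta,T>0$, there are points $x=y_0,\dots,y_n=x$ in $\mathcal A$, with $n\ge1$, and times $t_j\ge T$ such that $|\varphi_{t_j}(y_j)-y_{j+1}|<\delta$.

**Proposition 7.** *In (1) or (2), if $\dim_H\mathcal A<2$, then the system is convergent.*

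*Proof.* **Step 1: every continuous $\theta:\mathcal A\to\mathbb R/\mathbb Z$ lifts to $\mathbb R$.** Extend $\theta$ continuously to a neighborhood of $\mathcal A$. For large $t$ this neighborhood contains $\varphi_t(\mathcal X)$, which contains $\mathcal A$. That set is homeomorphic to a convex set, so the extension lifts on it.

**Step 2: only fixed points are chain recurrent.** Let $x\in\mathcal A$ not be fixed. Choose a small closed transversal disc $D$ centered at $x$, and $\tau>0$, such that $(y,s)\mapsto\varphi_s(y)$ embeds $D\times[-2\tau,2\tau]$ smoothly. By invariance, $\mathcal A$ meets this box in $S\times[-2\tau,2\tau]$, where $S=\mathcal A\cap D$.

The Lipschitz map $(y,s)\mapsto(|y-x|,s)$ sends this intersection to a set of area zero. Hence there is an $r>0$, smaller than the radius of $D$, such that no point of $S$ has distance $r$ from $x$. The set $S_0=\{y\in S:|y-x|<r\}$ is compact, and
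$$B=\{\varphi_s(y):y\in S_0,\ |s|<\tau\}$$
is open in $\mathcal A$.

Define $\theta=(s+\tau)/(2\tau)$ on $B$ and $\theta=0$ elsewhere. This is a continuous map to $\mathbb R/\mathbb Z$. Let $V$ be its lift with $V(x)=1/2$. Along an orbit, $V$ increases at speed $1/(2\tau)$ during visits to $B$, and is a constant integer between visits. Consequently
$$V(y)>0,\quad t\ge2\tau\quad\Longrightarrow\quad V(\varphi_ty)\ge1 .$$
Take $T=2\tau$ and $\delta$ small. By uniform continuity, every chain from $x$ has $V(y_j)>3/4$ for all $j\ge1$. It cannot return to $x$.

**Step 3: there are finitely many fixed points.** They form a compact real-analytic set of dimension at most one. Such a set is a finite graph (Łojasiewicz, 1964) in which every vertex has even degree (Sullivan, 1971). If the graph has an edge, it therefore contains a circle.

On a compact metric space of dimension at most one, every circle-valued map on a closed subset extends to the whole space (Hurewicz and Wallman, 1941, Theorem VI.4). So a homeomorphism from that circle to $\mathbb R/\mathbb Z$ extends to $\mathcal A$. By Step 1 it lifts, which is impossible.

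**Step 4: the learning rules.** Given a Q-learning trajectory $q(t)$, solve $\dot x=\sigma(q)-x$ from any point of $\mathcal X$. Since $\mathcal L$ is affine,
$$\frac d{dt}\big(q-\mathcal L(x)\big)=-\big(q-\mathcal L(x)\big).$$
Thus $\dot x=F(x)-x+O(e^{-t})$.

These curves, the logit trajectories, and almost all interpolated paths of stochastic fictitious play are asymptotic pseudotrajectories of $\varphi$. Their limit sets are therefore compact, connected, invariant and internally chain recurrent (Benaïm, 1999, Propositions 4.1, 4.2 and 5.3, and Theorem 5.7). Such a set lies in $\mathcal A$, and by Steps 2 and 3 it is a single fixed point $x^\star$. For Q-learning it follows that $\sigma(q(t))\to F(x^\star)=x^\star$. ∎

Together with Theorem 2(1), this proves the first half of Theorem 3.

## D Sharpness and realization

### D.1 Reduction to finitely many statistics

In this appendix, payoffs lie in $[-1,1]$ and the inverse temperatures are $\alpha_a$. A bias amounts to a prior weight on each action. Rational weights can be replaced by duplicated actions with zero bias, and this leaves the reduced equations below unchanged.

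Suppose $F=\hat F\circ\Lambda$, where $\Lambda$ is linear with values in $\mathbb R^n$ and $\hat F:\mathbb R^n\to\mathcal X$ is smooth. Then $y=\Lambda x$ solves the *reduced system* $\dot y=\Lambda\hat F(y)-y$. Each bounded complete reduced orbit comes from exactly one complete orbit in $\mathcal X$, namely
$$x(t)=\int_{-\infty}^te^{s-t}\hat F(y(s))\,ds .$$
So $\Lambda$ is a conjugacy between the two global attractors. An attractor of the flow restricted to the global attractor is an attractor of the full flow. It therefore suffices to work with the reduced system.

*Proof of Theorem 2(2).* By (4), the reduced guessing game has a $k$-dimensional unstable manifold at the origin when $\gamma>k$. This manifold lies in the global attractor. ∎

We use the following form of the theorems of Fenichel (1971, 1979). Let $X_\epsilon=X_0+\epsilon X_1+O(\epsilon^2)$ be a smooth family of vector fields. Suppose $X_0$ has a compact manifold of equilibria whose normal eigenvalues have negative real parts. For each $\ell$ and all small $\epsilon$:

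- There is a normally attracting invariant manifold that tends to the original one in $C^\ell$. It is locally invariant if there is a boundary.
- The field on it is $\epsilon(\Pi X_1+o(1))$ in $C^\ell$, where $\Pi$ is the spectral projection onto the tangent space.
- The manifold and its field persist, with small $C^\ell$ changes, under further sufficiently small smooth perturbations.

### D.2 Quadratic vector fields

*Proof of Theorem 4(1).* Choose a rational $s\in(k/\gamma,1)$ and put $\rho=k/(s\gamma)<1$. Player 1 picks $e\in\{\pm e_1,\dots,\pm e_k\}$ with uniform prior. Player 2 picks $\xi\in\{-1,0,1\}^k$. Under the prior, the coordinates of $\xi$ are independent and symmetric with variance $s$. The payoffs are
$$U^1=\langle e,\rho\xi+g(\xi)\rangle,\qquad U^2=\langle e,\xi\rangle .$$
They lie in $[-1,1]$ whenever $\|g\|_\infty\le1-\rho$.

Let $y$ and $w$ be the means of $e$ and of $\rho\xi+g(\xi)$. The reduced system is
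$$\dot y=S(\alpha_1w)-y,\qquad \dot w=\rho T_{\rm id}(\alpha_2y)+T_g(\alpha_2y)-w,$$
where, with expectations under the prior,
$$S(u)_l=\frac{\sinh u_l}{\sum_j\cosh u_j},\qquad T_g(u)=\frac{\mathbb E[g(\xi)e^{\langle\xi,u\rangle}]}{\mathbb Ee^{\langle\xi,u\rangle}} .$$
Here $S(u)=u/k+O(|u|^3)$ and $T_{\rm id}(u)=su+O(|u|^3)$.

Monomials of degree at most two are linearly independent on $\{-1,0,1\}^k$. The corresponding moments of $g$ can thus be prescribed freely, and so can the second-order Taylor polynomial of $T_g$. Write $Q=Q_0+Q_1+Q_2$ in homogeneous parts, and choose $g_j$ with
$$\frac{\alpha_1}kT_{g_j}(\alpha_2y)=2Q_j(y)+O(|y|^3).$$
For small $\eta>0$, set
$$g=\eta^5g_0+\eta^3g_1+\eta g_2,\qquad y=\eta^2Y,\qquad w=\eta^2\frac k{\alpha_1}Z .$$
Since $\rho s\gamma=k$, the system becomes
$$\dot Y=Z-Y+O(\eta^4),\qquad \dot Z=Y-Z+2\eta^3Q(Y)+O(\eta^4).$$
Each remainder is $\eta^4$ times a smooth function of $(Y,Z,\eta)$.

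At $\eta=0$, the subspace $Y=Z$ consists of equilibria with normal eigenvalue $-2$. Use $X=(Y+Z)/2$ as a coordinate on a large ball containing $N$. The perturbed manifold is a graph $Z-Y=h_\eta(X)$ with $h_\eta\to0$ in $C^\ell$. On it,
$$\eta^{-3}\dot X=Q\big(X-h_\eta(X)/2\big)+O(\eta)\longrightarrow Q(X)\quad\text{in }C^\ell .$$
For small $\eta$, this field still points into $N$. Its maximal invariant set in $N$ attracts within the manifold, and the manifold is normally attracting. This is the required attractor. ∎

*Proof of the second half of Theorem 3.* Consider the quadratic system
$$\dot X_1=1-X_1^2-X_2^2-X_2(2-X_1),\qquad \dot X_2=X_1(2-X_1).$$
The function $f=|X|^2-1$ satisfies $\dot f=-2X_1f$, and on the unit circle $\dot\theta=2-\cos\theta$. The circle is therefore a periodic orbit. The logarithm of its multiplier is
$$-2\int_0^{2\pi}\frac{\cos\theta}{2-\cos\theta}\,d\theta<0 .$$
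It is hyperbolic and attracting, so it survives small perturbations. For $\gamma>2$, Theorem 4(1) yields a game with an attracting periodic orbit $x(t)$.

The curve $q(t)=\mathcal L(x(t))$ is a periodic Q-learning trajectory. Its strategies $F(x(t))$ are not constant, since otherwise $x(t)$ would be constant.

In stochastic fictitious play every finite action sequence has positive probability. The basin of the orbit can thus be reached at arbitrarily late times. By Benaïm (1999, Theorem 7.3), the process approaches the orbit with positive probability. On that event its limit set is the whole orbit. ∎

*The last sentence of Theorem 4.* The Lorenz system is quadratic on $\mathbb R^3$ and has a robust strange attractor (Tucker, 2002).

For the spheres, take the largest $j$ with $2j+1<\gamma$. On $\mathbb C^j\times\mathbb R$ consider
$$\dot X=(1-w+\mathrm i)X,\qquad \dot w=|X|^2-w .$$
The flow rotates the sphere $\{|X|=1,\ w=1\}$ isometrically and without fixed points. The normal exponents solve $\lambda^2+\lambda+2=0$. The sphere is therefore normally attracting and persists, and its dimension is $2j-1\ge\gamma-4$. Apply part (1) to trapping regions of these two attractors. ∎

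### D.3 Arbitrary vector fields

*Proof of Theorem 4(2).* Put $n=d+1$. We first let both players choose points of $S^d\subset\mathbb R^n$, with uniform priors. We discretize at the end.

**Step 1: a kernel.** For uniform $u\in S^d$ and standard Gaussian $g\in\mathbb R^n$, we have $\mathbb E|g|\,\mathbb E|u_1|=\sqrt{2/\pi}$. Hence $(\mathbb E|u_1|)^2>2/(\pi n)$. By approximating the sign function, choose an odd polynomial $K:[-1,1]\to[-1,1]$ such that
$$\kappa_1=\mathbb E[u_1K(u_1)]>\sqrt{2/(\pi n)} .$$
Then $\gamma\kappa_1^2>1$ and $n\kappa_1^2>1/2$.

Let $\mathcal K$ be the integral operator with kernel $K(\langle u,v\rangle)$. Its range $\mathcal H$ is a finite-dimensional space of odd functions containing the linear ones. It acts on spherical harmonics of degree $l$ by a scalar $\kappa_l$. For $l\ge1$ these spaces have dimension at least $n$, and the Hilbert–Schmidt norm of $\mathcal K$ is at most one. Therefore $|\kappa_l|<\kappa_1$ for $l\ne1$.

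**Step 2: an attracting sphere of equilibria.** Give both players the payoff $\rho K(\langle u,v\rangle)$, where $0<\rho\le1$. Their expected payoff functions $h_1,h_2\in\mathcal H$ satisfy
$$\dot h_1=\rho\mathcal K\mathcal G(\alpha_2h_2)-h_1,\qquad \dot h_2=\rho\mathcal K\mathcal G(\alpha_1h_1)-h_2,\qquad \mathcal G(h)=\frac{e^h}{\int e^h}. \tag{7}$$
This system is $O(n)$-equivariant, and in particular odd. Its eigenvalues at zero are $-1\pm\rho\sqrt\gamma\,\kappa_l$. At $\rho_0=1/(\sqrt\gamma\,\kappa_1)<1$, one copy of $\mathbb R^n$ crosses zero while all other eigenvalues stay negative.

On an equivariant center manifold (Ruelle, 1973), the field has the form
$$\dot X=\big(\lambda(\rho)+c(\rho)|X|^2+o(|X|^2)\big)X,\qquad \lambda(\rho_0)=0,\quad\lambda'(\rho_0)>0 .$$
There are no quadratic terms in (7), so $c(\rho_0)$ is obtained by projecting the cubic terms onto the kernel. The density $\mathcal G(\langle q,\cdot\rangle)$ has mean
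$$\frac qn-\frac{|q|^2q}{n^2(n+2)}+O(|q|^5).$$
Thus the cubic term is restoring in both equations. The degree-one block of the linearization is a $2\times2$ matrix with positive left and right null vectors. Hence $c(\rho_0)<0$.

Fix $\rho$ slightly above $\rho_0$. We obtain an equivariant sphere of equilibria $h(e)$, $e\in S^d$, whose normal eigenvalues have negative real parts. By symmetry, player 1's strategy at $h(e)$ has mean $re$ for a constant $r$. This constant is nonzero because $h_2(e)$ has a nonzero linear part. We choose the parametrization so that $r>0$.

**Step 3: the tangential projection.** At $h(e)$, define an inner product on $\mathcal H^2$ by
$$\langle\!\langle f,f'\rangle\!\rangle=\sum_{a=1}^2\alpha_a\operatorname{Cov}_{\mathcal G(\alpha_ah_a(e))}(f_a,f'_a).$$
The derivative of $\mathcal G$ is the covariance operator, and $\mathcal K$ is symmetric. So the Jacobian of (7) is self-adjoint for this inner product, and $\Pi$ is the orthogonal projection.

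Let $h'$ be the derivative of $h(e)$ in a direction $e'\perp e$. Differentiating player 1's mean, and using the reflection in $e'$, gives
$$\langle\!\langle(\langle c,\cdot\rangle,0),h'\rangle\!\rangle=r\langle c,e'\rangle\quad(c\in\mathbb R^n),\qquad \langle\!\langle(h_1(e),0),h'\rangle\!\rangle=0 .$$
By symmetry, $\langle\!\langle h',h'\rangle\!\rangle$ is a fixed positive multiple of $|e'|^2$. In the coordinate $e$, the projection $\Pi$ therefore kills $(h_1(e),0)$. It sends $(\langle c,\cdot\rangle,0)$ to a fixed positive multiple of $(I-ee^\top)c$.

**Step 4: rare actions.** Give player 2 finitely many extra actions $j$, each of prior weight $\epsilon$. When $j$ meets $u$, player 2 receives $\langle a_j,u\rangle$ and player 1 receives $\langle c_j,u\rangle$, where $|a_j|,|c_j|\le1$.

Player 1's mean is a linear function of $h_2$, so the system still closes on $\mathcal H^2$. Only the equation for $h_1$ changes. At $h(e)$ it gains the term
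$$\frac{\epsilon}{\int e^{\alpha_2h_2(e)}}\sum_j\exp\big(\alpha_2r\langle a_j,e\rangle\big)\big(\langle c_j,\cdot\rangle-h_1(e)\big)+O(\epsilon^2).$$
The denominator does not depend on $e$. By Step 3, the field on the perturbed sphere is a positive constant times
$$(I-ee^\top)\sum_jc_j\exp\big(\alpha_2r\langle a_j,e\rangle\big)+o(1)\qquad(\epsilon\to0).$$

These exponentials span a dense subspace of $C^\ell(S^d)$. Indeed, differentiation in $a_j$ at zero shows that the closed span contains every polynomial. We can therefore approximate any given tangent field. Scaling all $c_j$ into the unit ball only rescales time.

**Step 5: discretization.** Fix a small rational $\epsilon$. Replace the uniform priors by weakly close, finitely supported priors with rational weights. The reduced field on $\mathcal H^2$ changes arbitrarily little, with any fixed number of derivatives, on compact sets. The attracting sphere and its dynamics persist. ∎

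## E Proofs for one population

### E.1 A trigonometric inequality

**Lemma 8.** *Let $\psi$ be a random angle with $\mathbb Ee^{2\mathrm i\psi}=0$. Put*
$$c=\mathbb Ee^{4\mathrm i\psi},\qquad g=\mathbb Ee^{6\mathrm i\psi},\qquad \nu=|c|^2,\qquad \rho=\operatorname{Re}c,\qquad h=\mathbb E|\cos\psi| .$$
*Then*
$$\Xi(c,g):=\Big(1-\frac\nu9\Big)(\rho-\nu)+\operatorname{Re}\Big[g\Big(\bar c+\frac{\bar c^2}3\Big)\Big]\le24-36h .$$

*Proof.* Let $t=|\cos\psi|$ and
$$S=4(2t-1)^2(1-t)(t+2)=8-36t+44t^2-16t^4 .$$
Since $\mathbb Et^2=1/2$ and $\mathbb Et^4=(3+\rho)/8$, we have $24-36h=\mathbb ES+2\rho$.

Put $f=\sin3\psi$, so that $f^2=(1-t^2)(4t^2-1)^2$. The identity
$$2(t+2)(1+2t^2)-(1+t)(2t+1)^2=3(1-t)$$
gives
$$3S\ge\frac{6f^2}{1+2t^2}=2f^2+\frac{4f^2\sin^2\psi}{1+2t^2}.$$
Now $2\mathbb Ef^2=1-\operatorname{Re}g$, $\mathbb E[f\sin\psi]=-\rho/2$ and $\mathbb E(1+2t^2)=2$. By Cauchy–Schwarz,
$$3\mathbb ES\ge1-\operatorname{Re}g+\rho^2/2 .$$
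It therefore suffices to prove
$$\operatorname{Re}\big[g(1+3\bar c+\bar c^2)\big]\le1+3\rho+3\nu+\frac\nu3(\rho-\nu)+\frac{\rho^2}2. \tag{8}$$

With $\omega=e^{2\mathrm i\psi}$ we have $g=\mathbb E[\bar\omega(\omega^2-c)^2]$, so $|g|\le1-\nu$. Choose $\lambda>0$ with $\lambda+\lambda^{-1}=3$. Then
$$|1+3c+c^2|=|1+\lambda c|\,|1+c/\lambda|\le\tfrac12\big(|1+\lambda c|^2+|1+c/\lambda|^2\big)=1+3\rho+\tfrac72\nu .$$
The right side of (8), minus $(1-\nu)(1+3\rho+\frac72\nu)$, equals
$$\frac{\nu+\rho^2}2+\frac{10}3\nu\rho+\frac{19}6\nu^2\ \ge\ \Big(\rho+\frac53\nu\Big)^2+\frac7{18}\nu^2\ \ge\ 0,$$
where we used $\nu\ge\rho^2$. ∎

### E.2 Bounded payoffs

*Proof of Theorem 5(1).* Take $k=2$ in (3) and identify $\mathbb R^2$ with $\mathbb C$. Here $\zeta_i=\alpha\sum_j(2W_{ij}-1)v_j$, with $\alpha=\beta/2$. Define measures on $\mathbb C$ by
$$\pi_t=\sum_ip_i(t)\delta_{z_i(t)},\qquad \mu_t=e^{-t}\sum_i\delta_{v_i(0)}+\int_0^te^{s-t}\pi_s\,ds .$$
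Then $\dot\mu=\pi-\mu$. Integrating (3) shows that every seminorm satisfies
$$\sum_i\|v_i(t)\|\le\int\|z\|\,d\mu_t(z). \tag{9}$$

**Step 1: moving coordinates.** Let $\chi_n(re^{\mathrm i\theta})=re^{2\mathrm in\theta}$. For $L\in SL_2(\mathbb R)$, set
$$m_n=\int\chi_n(Lz)\,d\mu,\qquad q_n=\int\chi_n(Lz)\,d\pi,$$
$$w=m_0>0,\qquad c=m_2/w,\qquad g=m_3/w,\qquad \nu=|c|^2\le1 .$$
Let $L$ evolve by $\dot Lz=\epsilon\,\overline{Lz}$, with $\epsilon\in\mathbb C$. This preserves the determinant. Differentiating $\chi_n(z)=z^{n+1/2}\bar z^{1/2-n}$ gives
$$\dot m_n=q_n-m_n+\big(\tfrac12+n\big)\epsilon\,m_{n-1}+\big(\tfrac12-n\big)\bar\epsilon\,m_{n+1}. \tag{10}$$

Choose $L(0)$ to minimize $w(0)$. A minimizer exists because the $v_i(0)$ span the plane. The first variation of $w$ is $\operatorname{Re}(\bar\epsilon m_1)$, so $m_1(0)=0$. Also $w(0)\le\sum_i|v_i(0)|$ is bounded uniformly over frames. For $t\ge0$ take
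$$\epsilon=-\frac2w\cdot\frac{3q_1+c\bar q_1}{9-\nu}.$$
This expression is locally Lipschitz in $L$. By (9), $|\epsilon|\le q_0/w\le2\alpha$, so $L(t)$ exists for all $t\ge0$.

Since $3\epsilon-c\bar\epsilon=-2q_1/w$, equation (10) gives $\dot m_1=-m_1$. Hence $m_1\equiv0$, and
$$\dot w=q_0-w,\qquad w\dot c=q_2-cq_0+\frac{3g(3\bar q_1+\bar cq_1)}{9-\nu}. \tag{11}$$

**Step 2: the Lyapunov function.** Define
$$\Phi=\log w+\frac1{48}\Big(\nu-\frac{\nu^2}{18}\Big).$$
Under $\pi$, write $Lz=re^{\mathrm i\theta}$. Substituting (11) into $\dot\nu=2\operatorname{Re}(\bar c\dot c)$ gives
$$\dot\Phi=-1+\int\frac rw\Big(1+\frac1{24}\,\Xi\big(ce^{-4\mathrm i\theta},ge^{-6\mathrm i\theta}\big)\Big)d\pi .$$
For each $\theta$, draw $z'$ from the probability measure $|Lz'|\,d\mu(z')/w$ and let $\psi=\arg(Lz')-\theta$. Since $m_1=0$, Lemma 8 applies, with moments $ce^{-4\mathrm i\theta}$ and $ge^{-6\mathrm i\theta}$. Writing $h(\theta)=\mathbb E|\cos\psi|$, we get
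$$\dot\Phi\le-1+\int\frac rw\Big(2-\frac32h(\theta)\Big)d\pi. \tag{12}$$

**Step 3: the payoff bound.** We have $\sum_ip_iz_i=0$ and $|2W_{ij}-1|\le1$. Using (9),
$$\int r^2d\pi=\sum_ip_i\langle Lz_i,L\zeta_i\rangle\le\alpha\sum_{i,j}p_i|\langle Lz_i,Lv_j\rangle|\le\alpha w\int r\,h(\theta)\,d\pi .$$
Insert this in (12). Since $\pi$ is a probability measure,
$$\dot\Phi\le-1+\int\Big(\frac{2r}w-\frac3{2\alpha}\frac{r^2}{w^2}\Big)d\pi\le-1+\frac{2\alpha}3=-1+\frac\beta3 .$$
The difference $\Phi-\log w$ is bounded, so $w(t)\le Ce^{-(1-\beta/3)t}$.

Finally, $\det L=1$ and (9) bound the area of the frame:
$$\det\Big(\sum_iv_iv_i^\top\Big)^{1/2}\le\frac12\sum_i|Lv_i|^2\le\frac12w^2 .$$
For $\beta<3$, therefore, $\omega_2$ decays exponentially and $\dim_H\mathcal A<2$. Proposition 7 applies. ∎

### E.3 The spectral norm and the sharpness examples

*Proof of Theorem 5(2).* On the tangent space the Jacobian is $-I+\beta\Sigma W_{\rm tan}$, where $\Sigma=\operatorname{Diag}(p)-pp^\top$.

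Let $P$ be an orthogonal projection of rank $k$. The points $Pe_i$ lie in a $k$-dimensional space and have mutual distances at most $\sqrt2$. By Jung's theorem, a set of diameter $D$ in $\mathbb R^k$ lies in a ball of squared radius $D^2k/(2k+2)$. Hence
$$\operatorname{tr}(P\Sigma)=\sum_ip_i|Pe_i-Pp|^2\le\frac k{k+1}.$$
The $k$ largest eigenvalues of $\Sigma$ thus sum to at most $k/(k+1)$. By Liouville's formula, the logarithmic growth rate of any $k$-volume is at most
$$-k+\beta\|W_{\rm tan}\|_2\frac k{k+1}<0 .$$
Apply (5), and Proposition 7 when $k=2$. The latter does not use the payoff range. ∎

*Proof of Theorem 5(3).* For $W=I_{k+1}$, the Jacobian at the uniform state is $(\beta/(k+1)-1)I$. When $\beta>k+1$ this state is a source, so a neighborhood of it lies in $\mathcal A$.

For $\beta>3$, take $W=sI_3+\delta C$ and $b=0$, where $C$ is a cyclic permutation matrix. Let $\omega=e^{2\pi\mathrm i/3}$ and $z=\sum_jx_j\omega^j$. For the appropriate orientation of $C$, put $\lambda=\beta(s+\delta\omega)/3$. Expanding softmax gives
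$$\dot z=(\lambda-1)z+\tfrac12\bar\lambda^2\bar z^2-\tfrac12|\lambda|^2\lambda|z|^2z+O(|z|^4).$$
The eigenvalues cross the imaginary axis transversally at $s=3/\beta+\delta/2$, with nonzero frequency. The term $\bar z^2$ contributes only to the imaginary part of the cubic normal-form coefficient. The real part of that coefficient is therefore $-|\lambda|^2/2<0$, and the Hopf bifurcation produces an attracting cycle.

For small $\delta>0$ we have $s+\delta<1$ near the bifurcation. Both constraints on $W$ then hold. ∎

## F Sharpness and remaining questions

**What is sharp.** Each threshold in Table 1 is a worst case over games. Below it the property holds in every game, and above it the property fails in some game. Individual games may behave well far beyond these values. We have not treated equality at the thresholds.

**What is not determined.**

- The onset of chaos for two players is located only within $8\le\beta_1\beta_2\le12$.
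- The largest dimension in which all smooth dynamics are realizable lies between $\lfloor2\gamma/\pi\rfloor-1$ and $\gamma$.
- At equal temperatures, independent pairs of players give $m$-player attractors of dimension at least $\lfloor m/2\rfloor(\lceil\beta^2/4\rceil-1)$. Theorem 6 thus has the right order for large $\beta$, but we do not know its best constant.
- All results assume that the players adjust at the same rate.
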